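# An Explicit Buffer Size within a Factor 1.465 of Clairvoyant Buffering for Poisson Arrivals with I.I.D. Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a sensor node that pays a fixed wakeup energy per transmission and an idle power proportional to its buffered data. Packets form a Poisson stream with i.i.d. sizes, and memory is unlimited. Ling, Chen and Chen derived a three-moment formula for the best buffer size by asymptotic approximation. We replace it with the root of one scalar equation and prove guarantees for every size distribution and all parameter values.

The root lies between 1 and 32/27 times an exactly optimal size, and its power is within a factor 59/54 of the best causal scheme. On every horizon, its expected energy is at most $\sqrt2+1/20<1.465$ times that of a scheme that knows all future arrivals, plus one wakeup. To our knowledge, the best previous factor covering all size distributions was $e/(e-1)\approx1.582$. A known result for constant sizes shows that the factor must exceed 1.408, and its best value remains open. For sizes with a finite third moment, we also correct the earlier formula with an explicit error bound.

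## 1. Introduction

Waking a radio costs energy however little data is sent, so a battery-powered sensor gains by collecting packets and sending them together. The collected packets occupy memory that has to stay powered. A buffering scheme must balance these two expenses.

Ling, Chen and Chen [2010] analyzed this tradeoff for Poisson arrivals with random sizes. Their Theorem 3 expresses the optimal size of a fixed-size buffer through the mean, variance and skewness of the size distribution. They concluded that variance harms the fixed-size scheme and favors the fixed-interval scheme. The derivation is approximate and gives no error bound.

The same model is known as a stochastic clearing system. Ross [1969] established the optimality of a threshold for Poisson input. Stidham [1977] characterized the optimal clearing level exactly and compared it with deterministic approximations. Wei, Çetinkaya and Cline [2019] showed that quantity-based clearing beats other rules of the same mean cycle length under Poisson input. The exact level depends on the renewal function of the sizes, which is rarely available in closed form. Lorden [1970] bounded that function using two moments, and Erickson [1973] determined it within a factor of two without moment conditions.

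A more demanding benchmark comes from the TCP acknowledgment problem, where a scheme is compared with a *clairvoyant* one that knows the whole input. For arbitrary arrivals, Dooly, Goldman and Scott [2001] obtained the deterministic factor 2. Karlin, Kenyon and Randall [2003] obtained the optimal randomized factor $e/(e-1)$, which extends to variable sizes by splitting packets into small units. Mari et al. [2024] studied this benchmark under Poisson arrivals. Lu, Ren and Liu [2026] then proved that the best factor for Poisson arrivals of *constant* size is about 1.409.

In this paper we treat arbitrary size distributions. Let $\lambda$ be the arrival rate, $y$ a packet size, $K$ the wakeup energy and $h$ the idle power per byte. We propose the buffer size $\hat b$ that solves

$$
\hat b=\frac{\lambda K}{h}\,E\left[\min\left\{1,\frac{2y}{\hat b+y}\right\}\right]. \tag{1}
$$

Our main result is that the fixed-size scheme with this size has long-run power within a factor 1.465 of the clairvoyant optimum. This closes about two thirds of the gap between 1.582 and the lower bound of about 1.409. We do not prove that 1.465 is best possible.

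The proof has two parts, both of which we believe to be new. One is a sharp lower bound on the integrated renewal function, which shows that the scheme uses power at most $h\hat b$. The other shows that clairvoyant power is at least $h\hat b/1.465$.

Section 2 gives the model and the renewal inequality. Section 3 analyzes the fixed-size and clairvoyant schemes. Section 4 compares the schemes, Section 5 discusses lifespan, and Section 6 concludes.

## 2. Background

Packets arrive at Poisson rate $\lambda$. Their sizes $y_1,y_2,\dots$ are positive, i.i.d. and independent of the arrival times. Put $S_0=0$ and $S_n=y_1+\dots+y_n$. The buffer starts empty and has unlimited capacity. Moments are assumed finite only where stated.

| Symbol | Meaning |
|---|---|
| $K=e^{wu}_w$ | energy of one wakeup for transmission |
| $h=p^{idle}_m/b_{size}$ | idle power per buffered byte |
| $\theta=\lambda K/h$ | load, in bytes |
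| $\mu,\ m_2,\ m_3$ | $E[y],\ E[y^2],\ E[y^3]$ |
| $c_v$ | coefficient of variation of $y$ |
| $\rho$ | $m_2/(2\mu)=\mu(1+c_v^2)/2$ |
| $Q$ | $\sqrt{2\theta\mu}$ |

*Table 1. Notation.*

**Definition 1.** A scheme on the horizon $[0,t]$ must send all data by time $t$. If $x_s$ is its buffer content at time $s$, its *buffering energy* is

$$
C(t)=K\cdot(\text{number of transmissions})+h\int_0^t x_s\,ds .
$$

Its *power* is $P=\limsup_{t\to\infty}E[C(t)]/t$.

The other energies in the model of Ling et al. are charged per packet or per byte. They are the same for all schemes, and we omit them until Section 5.

**Definition 2.** A scheme is *causal* if its decisions depend only on the arrivals so far and on independent randomization. We consider three schemes.

1. The *fixed-size* scheme (FS) empties the buffer whenever its content is at least $b$, and at time $t$.
2. The *fixed-interval* scheme (FI) wakes up and empties the buffer every $T$ time units, and at time $t$.
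3. The *clairvoyant* scheme (CL) minimizes $C(t)$ for each realization of the arrivals.

Let $\tau(b)=\min\{n:S_n\ge b\}$ and $U(b)=E[\tau(b)]$. The integrated renewal function is

$$
V(b)=\sum_{n\ge0}E[(b-S_n)^+].
$$

It vanishes for $b\le0$. For $b>0$ it equals $\int_0^bU(x)\,dx$, so it is convex and increases strictly to infinity. Conditioning on the first size gives

$$
V(b)=b^++E[V(b-y)]. \tag{2}
$$

Let $b^*$ be the root of $V(b^*)=\theta$. The next lemma collects standard facts about clearing systems [Ross 1969; Stidham 1977]. The potential argument in its proof is also standard, and Lu et al. [2026] use it for constant sizes.

**Lemma 1.** *For every $b>0$,*

$$
P^{FS}(b)=h\left(b-\frac{V(b)-\theta}{U(b)}\right). \tag{3}
$$

*Every causal scheme has $E[C(t)]\ge hb^*t$. The fixed-size scheme with $b\ge b^*$ has $E[C(t)]\le hbt+K$. In particular, $b^*$ is an optimal buffer size and $hb^*$ is the least causal power.*

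*Proof.* A cycle has mean length $U(b)/\lambda$ and mean idle energy

$$
\frac h\lambda\sum_{n\ge0}E[S_n;\,S_n<b]=\frac h\lambda\,\bigl(bU(b)-V(b)\bigr).
$$

The renewal reward theorem gives (3).

Put $w(x)=(h/\lambda)(V(b)-V(b-x))$. By (2),

$$
hx+\lambda E[w(x+y)-w(x)]=h\max\{x,b\}.
$$

The buffer starts and ends empty, so the increases of $w(x_s)$ at arrivals sum to its drops at transmissions. For a causal scheme, the Poisson compensation formula therefore gives

$$
E[C(t)]=hE\int_0^t\max\{x_s,b\}\,ds+E\sum_{\text{transmissions}}(K-\text{drop of }w).
$$

For $b=b^*$ we have $0\le w\le K$, so every summand is nonnegative. For the fixed-size scheme with $b\ge b^*$, the integrand is $b$, and each transmission triggered by the threshold has drop $hV(b)/\lambda\ge K$. The transmission at time $t$ contributes at most $K$. ∎

To locate $b^*$, define

$$
\psi(b)=E\left[\min\left\{1,\frac{2y}{b+y}\right\}\right].
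$$

This function is positive, continuous and nonincreasing, with $\psi(0+)=1$. Hence (1), which reads $\hat b/\psi(\hat b)=\theta$, has exactly one positive root.

**Theorem 1.** *For every distribution of positive sizes and every $b>0$,*

$$
\frac{b}{\psi(b)}\le V(b)\le\frac{32}{27}\,\frac{b}{\psi(b)}. \tag{4}
$$

*The left inequality is an equality when the size is constant and $b$ is a multiple of it. If $m_2<\infty$, then also*

$$
V(b)\le\frac{(b+\rho)^2}{2\mu}. \tag{5}
$$

The proof is in the Appendix. Inequality (5) is implicit in the argument of Lorden [1970], and the right side of (4) follows from it. The main point of the theorem is the left side of (4).

## 3. Power-aware Buffering Schemes

### 3.1 Fixed-Size Buffering Scheme

The following theorem replaces Theorem 3 of Ling et al. It needs no moment condition and does not assume a large buffer.

**Theorem 2.** *For Poisson arrivals with any i.i.d. positive sizes, and all $\lambda,K,h>0$,*

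$$
\frac{27}{32}\,\hat b\le b^*\le\hat b,
\qquad
P^{FS}(\hat b)\le h\,\frac{\hat b+b^*}{2}\le\frac{59}{54}\,hb^*.
$$

*Proof.* By (4), $V(\hat b)\ge\hat b/\psi(\hat b)=\theta$, so $b^*\le\hat b$. Since $\psi$ is nonincreasing, the other half of (4) gives

$$
\theta=V(b^*)\le\frac{32}{27}\frac{b^*}{\psi(\hat b)}=\frac{32}{27}\frac{\theta b^*}{\hat b}.
$$

This proves the first assertion.

Restarting the random walk at $\tau(x)$ shows that $U(b)\le U(x)+U(b-x)$ for $0<x<b$. Integration over $x$ gives $bU(b)\le2V(b)$. For $b\ge b^*$, convexity gives $\theta/V(b)\le b^*/b$. Hence

$$
\frac{V(b)-\theta}{U(b)}\ge\frac b2\left(1-\frac{\theta}{V(b)}\right)\ge\frac{b-b^*}{2}.
$$

Substitute this into (3) with $b=\hat b$, and use $\hat b\le32b^*/27$. ∎

When three moments exist, they locate both sizes with an explicit error.

**Corollary 1.** *If $\mu<\infty$, then $\hat b<Q$. If $m_3<\infty$, then*

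$$
Q-\rho\;\le\;b^*\;\le\;\hat b\;\le\;Q-\rho+\frac{m_3}{2\mu Q}. \tag{6}
$$

*Proof.* Equation (1) gives

$$
\hat b^2\le2\theta\,E\left[\frac{\hat by}{\hat b+y}\right]
=Q^2\left(1-\frac1\mu E\left[\frac{y^2}{\hat b+y}\right]\right)<Q^2.
$$

Suppose that $m_3<\infty$, and put $a=m_3/m_2$. By the Cauchy–Schwarz inequality, the last expectation is at least $m_2/(\hat b+a)\ge m_2/(Q+a)$. Therefore

$$
\hat b\le Q\sqrt{1-\frac{2\rho}{Q+a}}\le Q-\frac{\rho Q}{Q+a}\le Q-\rho+\frac{\rho a}{Q}.
$$

This is the upper bound in (6). The lower bound is (5) at $b=b^*$. ∎

### 3.2 Clairvoyant Buffering Scheme

We now show that $\hat b$ also controls what can be achieved with full knowledge of the future. The proof reduces to a scalar inequality, which we establish first. For $q\ge0$ and $0<y\le1$, put

$$
p(y)=\frac{2y}{1+y},\qquad F(q)=\sqrt{4q^2+2}-2q,\qquad r(q)=1-\frac{2q}{\sqrt{4q^2+2}},
$$

$$
\Delta(q,y)=r(q)-\frac{F(q)-F(q+y)}{p(y)},\qquad
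B(q,y)=\frac1{20}\left(q\,\mathbf 1_{\{q<1\}}+\frac{\min\{y,(1-q)^+\}}{p(y)}\right).
$$

The function $F$ is positive, decreasing and convex.

**Lemma 2.** *$\Delta(q,y)\le B(q,y)$ for all $q\ge0$ and $0<y\le1$.*

*Proof.* Let $u=F(q)$ and $v=F(q+y)$. Then

$$
q=\frac1{2u}-\frac u4,\qquad q+y=\frac1{2v}-\frac v4,\qquad r(q)=\frac{2u^2}{2+u^2}.
$$

Thus $y=(u-v)(2+uv)/(4uv)$, and

$$
\Delta(q,y)=\frac{2u^2}{2+u^2}-\frac{u-v}{2}-\frac{2uv}{2+uv}
=(u-v)\left(\frac{4u}{(2+u^2)(2+uv)}-\frac12\right). \tag{7}
$$

(I) If $q\ge1$, then $u\le\sqrt6-2<1/2$. The last factor in (7) is then negative, and the lemma holds. From now on assume $q<1$.

(II) We show that $\Delta(q,y)\le1/20$. Both factors in (7) increase with $y$, and the first is positive. It therefore suffices to bound

$$
\Delta(q,1)=F(q+1)-z(q),\qquad\text{where } z=F-r.
$$

With $R=\sqrt{4q^2+2}$, differentiation gives

$$
z'(q)=-2r(q)+\frac4{R^3},\qquad z''(q)=\frac{16(1-q)(1-2q)}{R^5}.
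$$

So $z$ is convex on $[0,1/2]$ and concave on $[1/2,1]$.

At $q=7/60$ we have $R=43/30$, $z=78/215$ and $z'=-72/43+4(30/43)^3=-0.3160\ldots$. At $q=1/4$ we have $R=3/2$, $z=1/3$ and $z'=-4/27$. The tangents at these two points show that, on $[0,1/2]$,

$$
z(q)\ge\ell_1(q):=0.3996-0.317q,\qquad z(q)\ge\ell_2(q):=\frac{10-4q}{27}.
$$

Use $\ell_1$ on $[0,1/5]$ and $\ell_2$ on $[1/5,1/2]$. Each function $F(q+1)-\ell_i(q)$ is convex, so only the endpoints need checking. Table 2 shows that all four differences are below $0.05$.

| $q$ | $F(q+1)$ | lower bound on $z(q)$ |
|---|---|---|
| $0$ | $\sqrt6-2<0.4495$ | $\ell_1=0.3996$ |
| $1/5$ | $\sqrt{7.76}-2.4<0.3857$ | $\ell_1=0.3362,\ \ \ell_2>0.3407$ |
| $1/2$ | $\sqrt{11}-3<0.3167$ | $\ell_2>0.2962$ |

*Table 2. Endpoint values.*

On $[1/2,1]$ the function $\Delta(q,1)$ is itself convex. Its endpoint values are covered by the table and by (I).

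(III) Suppose that $y\ge1-2q$. If $y\ge1-q$, then $20B=q+(1-q)/p(y)\ge1$. Otherwise $20B=q+(1+y)/2\ge1$. In both cases the lemma follows from (II).

(IV) It remains to treat $q<1/2$ and $0<y\le1-2q$. Here $20B=q+(1+y)/2$. Fix $q$ and regard $B-\Delta$ as a function of $v\in[F(1-q),u]$. By (7),

$$
B-\Delta=\frac1{80v}+\frac{2uv}{2+uv}+(\text{an affine function of }v).
$$

Its second derivative is $1/(40v^3)-8u^2/(2+uv)^3$. This is negative exactly when $(2/v+u)^3<320u^2$.

We have $2/v\le2/F(1)<4.5$ and $0.7<F(1/2)\le u\le\sqrt2$. The function $(4.5+u)^3/u^2$ decreases on $(0,9)$ and is below $288$ at $u=0.7$. Hence $B-\Delta$ is concave in $v$. It is nonnegative at $v=u$, where $\Delta=0$, and at $v=F(1-q)$ by (III). It is therefore nonnegative on the whole interval. ∎

**Theorem 3.** *For Poisson arrivals with any i.i.d. positive sizes, and every $t>0$,*

$$
E[C^{CL}(t)]\ge\frac{h\hat b\,t}{\sqrt2+1/20}.
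$$

The proof writes the recursion of Wagner and Whitin [1958] as a work function, a standard device in online algorithms. We average this function against a measure chosen so that the average grows at expected rate at least one in every state.

*Proof.* Measure energy in units of $K$, data in units of $\hat b$, and time in units of $K/(h\hat b)$. Then $K=h=\hat b=1$. Replacing each size by its minimum with 1 cannot increase $C^{CL}(t)$. We may therefore assume that $y\le1$, and (1) becomes

$$
\lambda E[p(y)]=1. \tag{8}
$$

*The work function.* Moving a transmission back to the latest arrival and making it empty the buffer never increases the energy. So we consider only schedules that empty the buffer at a subset of the arrival instants.

For such a schedule on $[0,t]$, let $c$ be the energy spent and $x$ the content left at time $t$, where $x>0$ is now allowed. For $s\ge0$ define

$$
W_t(s)=\min\,(c+xs),\qquad \Phi_t(s)=W_t(s)-W_t(0).
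$$

The minimum is over these finitely many schedules. The clairvoyant schedule has $x=0$, and any schedule can be completed with one more transmission. Hence

$$
W_t(s)\le C^{CL}(t)\le W_t(0)+1. \tag{9}
$$

Thus $\Phi_t$ is concave, nondecreasing and piecewise linear, with $\Phi_t(0)=0$ and $\Phi_t\le1$.

If nothing arrives in $(t,t+a]$, then $W_{t+a}(s)=W_t(a+s)$. If a packet of size $y$ arrives at time $t$, a schedule either waits or transmits, so

$$
W_t(s)=\min\{W_{t-}(s)+ys,\;W_{t-}(0)+1\}
=W_{t-}(s)+\min\{ys,\;1-\Phi_{t-}(s)\}.
$$

*Averaging.* On $[0,\infty)$ take the measure

$$
\omega(ds)=\left(1+\frac{s^2}{2}\right)^{-3/2}ds+\frac1{20}\,\delta_1(ds),
$$

where $\delta_1$ is the unit mass at 1. Its total mass is $\sqrt2+1/20$. Let $Z_t=\int W_t(s)\,\omega(ds)$, so that $Z_0=0$.

Between arrivals, $Z_t$ is Lipschitz with right derivative $\int\Phi_t'\,d\omega$, where the prime denotes the right derivative in $s$. Applying the compensation formula to its nonnegative jumps gives

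$$
E[Z_t]=E\int_0^tD(\Phi_a)\,da,\qquad
D(\Phi)=\int\Bigl(\Phi'(s)+\lambda E_y\bigl[\min\{ys,1-\Phi(s)\}\bigr]\Bigr)\,\omega(ds). \tag{10}
$$

Here $E_y$ averages over an independent packet size. We claim that $D(\Phi_a)\ge1$ always.

*Reduction to ramps.* Let $\Phi=\Phi_a$ have breakpoints $\sigma_i>0$, at which its slope drops by $d_i$. Then

$$
\Phi(s)=\sum_i d_i\sigma_i\min\{s/\sigma_i,1\},\qquad \sum_id_i\sigma_i=\Phi(\infty)\le1.
$$

So $\Phi$ is a convex combination of the ramps $\phi_q(s)=\min\{qs,1\}$, with any remaining weight placed on $q=0$. The functional $D$ is concave. It therefore suffices to show that $D(\phi_q)\ge1$ for every $q\ge0$.

*Evaluation on a ramp.* The function $(1+s^2/2)^{-3/2}$ has primitive $s(1+s^2/2)^{-1/2}$, and $s(1+s^2/2)^{-3/2}$ has primitive $-2(1+s^2/2)^{-1/2}$. These give

$$
\int\phi_q'\,d\omega=1-r(q)+\frac{q}{20}\mathbf 1_{\{q<1\}},\qquad
\int(1-qs)^+\,\omega(ds)=F(q)+\frac{(1-q)^+}{20}.
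$$

Also, $\min\{ys,1-\phi_q(s)\}=(1-qs)^+-(1-(q+y)s)^+$. Using (8) and then Lemma 2, we obtain

$$
D(\phi_q)=1+\lambda E\bigl[p(y)\bigl(B(q,y)-\Delta(q,y)\bigr)\bigr]\ge1.
$$

This proves the claim. Now (10) and (9) give $t\le E[Z_t]\le(\sqrt2+1/20)\,E[C^{CL}(t)]$. Restoring the units completes the proof. ∎

## 4. Performance Comparison

### 4.1 Comparison between Fixed-Size and Clairvoyant Buffering

Combining the two halves of Section 3 gives the main result.

**Theorem 4.** *For Poisson arrivals with any i.i.d. positive sizes, all $\lambda,K,h>0$ and every horizon $t$, the fixed-size scheme with buffer size $\hat b$ satisfies*

$$
E[C^{FS}(t)]\le\left(\sqrt2+\frac1{20}\right)E[C^{CL}(t)]+K.
$$

*The same holds for every buffer size in $[b^*,\hat b]$.*

*Proof.* By Theorem 2, $b^*\le\hat b$. For $b\in[b^*,\hat b]$, Lemma 1 gives $E[C^{FS}(t)]\le h\hat bt+K$. Apply Theorem 3. ∎

The constant is within 4% of the best possible. Lu et al. [2026, Theorem 3.1 and Table 1] show that, for unit sizes and $\lambda=K=h=1$, every causal scheme has a long-run expected cost more than 1.408 times the clairvoyant one. The least factor valid for all size distributions therefore lies between 1.408 and 1.465.

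### 4.2 Comparison between Fixed-Size and Fixed-Interval Buffering

The fixed-interval scheme has power $K/T+h\lambda\mu T/2$, whose minimum is $P^{FI}=hQ$ [Ling et al. 2010, Theorem 4]. The clearing literature already shows that an optimal threshold does at least as well. Our bounds extend this to the explicit size $\hat b$ and quantify the saving.

**Corollary 2.** *If $\mu<\infty$, then $P^{FS}(\hat b)<P^{FI}$. If $m_3<\infty$, then for $b=b^*$ and for $b=\hat b$,*

$$
\frac{h\mu(1+c_v^2)}{2}-\frac{hm_3}{2\mu Q}\;\le\;P^{FI}-P^{FS}(b)\;\le\;\frac{h\mu(1+c_v^2)}{2}.
$$

*Proof.* For both sizes, $hb^*\le P^{FS}(b)\le h\hat b$. Apply Corollary 1. ∎

Fix a distribution with $m_3<\infty$ and let $Q\to\infty$. The formulas of Ling et al. give the size $Q+O(1/Q)$ and the power $h(Q-\mu/2+\mu c_v^2/2+O(1/Q))$. By (6), the correct values are

$$
b^*=\frac{P^{FS}(b^*)}{h}=Q-\frac\mu2-\frac{\mu c_v^2}{2}+O(1/Q).
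$$

The variance term has the opposite sign. The discrepancy arises because their calculation replaces $E[\tau(b)]$ by $b/\mu$ and treats the sizes within a cycle as independent of $\tau(b)$.

Exponential sizes give an exact check. Here $V(b)=b+b^2/(2\mu)$, so

$$
b^*=\sqrt{Q^2+\mu^2}-\mu<Q. \tag{11}
$$

The two schemes therefore do not tie in this case, contrary to Theorem 5 of Ling et al.

## 5. Effect on Lifespan

Following Ling et al., take lifespan to be battery energy divided by total mean power, and assume $\mu<\infty$. Total power is buffering power plus a nonnegative term common to all schemes, and adding that term can only bring the ratios closer to one. By Theorems 2 and 4, the size $\hat b$ achieves more than 91% of the best causal lifespan and more than 68% of the clairvoyant lifespan.

For an example, take their parameters $K=80\,\mu\mathrm J$, an idle power of $0.409\,\mu\mathrm W$ per 128-byte bank, and $\lambda=0.5$ per second. Let the sizes be exponential with mean 128 bytes.

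Their formula gives a buffer of about 1790 bytes. Corollary 1 places both $b^*$ and $\hat b$ between 1662 and 1690 bytes, and (11) gives $b^*\approx1667$. The optimal buffering power is about $5.33\,\mu\mathrm W$, against $5.72\,\mu\mathrm W$ for the fixed-interval scheme. With their radio, the per-byte energy dominates, so the change in lifespan in this example is small.

## 6. Conclusion and Future Work

For a single node with Poisson arrivals and i.i.d. sizes, equation (1) gives a buffer size with guarantees for every size distribution. Its power is within a factor 59/54 of the causal optimum and within a factor 1.465 of the clairvoyant optimum. Whenever the mean size is finite, it also beats the best fixed interval.

The exact worst-case clairvoyant factor remains open. We conjecture that constant sizes are the worst case, so that the factor of about 1.409 found by Lu et al. holds for all size distributions. We also do not claim that 32/27 and 59/54 are optimal.

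## Appendix

We first record a comparison principle for equation (2). Let $L$ be nondecreasing and vanish on $(-\infty,0]$. If

$$
L(x)\le x+E[L(x-y)]\quad\text{for all }x>0, \tag{12}
$$

then $L\le V$. Indeed, iteration gives

$$
L(x)\le\sum_{k<n}E[(x-S_k)^+]+E[L(x-S_n)],
$$

and the last term is at most $L(x)\Pr(S_n<x)\to0$. If (12) holds with the inequality reversed, the same iteration gives $L\ge V$.

*Proof of Theorem 1.* Neither $V(b)$ nor $\psi(b)$ changes when $y$ is replaced by $\min\{y,b\}$.

*Lower bound.* Put $G(x)=E[2y/(x+y)]$. Let $L(x)=x/G(x)$ for $x>0$ and $L(x)=0$ otherwise. For sizes truncated at $b$ we have $G(b)=\psi(b)$. Since $L$ is nondecreasing, it suffices to prove (12) for every size distribution. By rescaling the sizes, we may take $x=1$.

Write $g=G(1)$. For $y<1$, apply the inequality $1/A\ge2\alpha-\alpha^2A$ with $A=G(1-y)$ and $\alpha=1/((1+y)g)$. This gives

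$$
L(1-y)\ge\frac{1-y}{(1+y)g}+\frac{1-y}{(1+y)g^2}\left(g-\frac{G(1-y)}{1+y}\right). \tag{13}
$$

Let $y'$ be an independent copy of $y$. Since $(1+y)(1-y+y')-(1+y')=y(y'-y)$,

$$
g-\frac{G(1-y)}{1+y}=E_{y'}\left[\frac{2yy'(y'-y)}{(1+y)(1+y')(1-y+y')}\right].
$$

Define

$$
k(y,y')=\frac{1-y}{(1+y)(1-y+y')}\quad\text{for }y<1,\qquad k(y,y')=0\quad\text{for }y\ge1.
$$

Taking expectations in (13) over the event $y<1$ yields

$$
E[L(1-y)]\ge\frac1gE\left[\frac{(1-y)^+}{1+y}\right]
+\frac2{g^2}E\left[\frac{yy'}{(1+y)(1+y')}\,(y'-y)\,k(y,y')\right]. \tag{14}
$$

The last integrand is bounded. By exchanging $y$ and $y'$, its expectation is nonnegative provided that $k(y,y')\ge k(y',y)$ whenever $y<y'$. This is immediate if $y'\ge1$. If $y'<1$, put $d=y'-y$. After clearing positive denominators, the required inequality is

$$
(1-y)(1+y')(1-d)-(1-y')(1+y)(1+d)=2d\,yy'\ge0.
$$

Thus (14) gives

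$$
E[L(1-y)]\ge\frac1gE\left[\frac{1-y}{1+y}\right]=\frac{1-g}{g}=L(1)-1,
$$

which is (12). For a constant size $\mu$ and $b=n\mu$, both $V(b)$ and $b/\psi(b)$ equal $\mu n(n+1)/2$.

*Upper bounds.* Suppose that $m_2<\infty$. The quadratic $M(x)=(x+\rho)^2/(2\mu)$ is nonnegative and satisfies $M(x)=x+E[M(x-y)]$ for all real $x$. Hence $M(x)\mathbf 1_{\{x>0\}}$ satisfies the reverse of (12). This proves (5).

For the right side of (4), rescale so that $b=1$ and truncate the sizes at 1. Let $\mu$ and $\rho$ now refer to the truncated sizes. Since $2/(1+y)\le2-y$ on $[0,1]$, we have $\psi(1)\le2\mu(1-\rho)$. By (5),

$$
V(1)\,\psi(1)\le(1+\rho)^2(1-\rho)\le\frac{32}{27},
$$

where the middle expression is largest at $\rho=1/3$. ∎
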